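# Double-Booking and Geometric Blocks in Appointment Scheduling with Time-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinics often give several patients the same appointment time as a hedge against no-shows. This paper asks whether an optimal schedule ever does so when attendance depends on the appointment time. We use the model of Homem-de-Mello et al. (2022), with independent, identically distributed, continuous service times of finite variance and a smooth show-up probability strictly between 0 and 1. We prove that no locally optimal schedule double-books in the interior of the session. In long sessions, nevertheless, an optimal schedule can place a positive fraction of the patients in an exponentially short interval. For a show-up profile that stretches with the session and a bounded service density, we locate these blocks by solving the limit problem explicitly, up to one scalar multiplier. We then determine their fine structure. In a nondegenerate interior block, apart from an arbitrarily small fraction of patients at either end, the ratio of successive gaps converges to the no-show probability, whatever the service distribution and the costs.

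**Summary of Contribution:** Optimal schedules under time-dependent no-shows have mainly been studied numerically, because the problem is nonconvex. This paper describes its exact local and global minimizers in long sessions. It also gives an explicit schedule with a global performance guarantee.

**Keywords:** appointment scheduling • no-show • decision-dependent uncertainty • block booking • fluid limit

## 1. Introduction

A clinic can give each patient an individual appointment or call patients in groups. Individual appointments keep waits short, whereas groups protect the physician from idleness. When the show-up probability is constant, asymptotic theory favors individual appointments: patients are spaced evenly, and any surplus is booked at closing time (Armony et al. 2019).

Attendance, however, varies with the time of day (Kong et al. 2020). Homem-de-Mello et al. (2022) optimize schedules for general smooth show-up functions by a gradient method. To obtain differentiability, they assume that no two appointments coincide. Yet their computed schedules contain tight groups, and under a cosine show-up function some gaps within the session are almost zero. This raises a question that their analysis leaves open. Are such gaps really zero at an optimum, and if not, how small are they?

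We show that gaps in the interior of the session are never zero but can be exponentially small. Two effects are responsible. First, patients who share a time gain from being separated, because the earlier one may find the physician idle. Second, time-dependent attendance can make one instant the cheapest place for many patients. Each patient added near that instant multiplies the probability of an idle physician by the no-show probability. The first effect therefore decays geometrically along the group, and so do the gaps.

Our contributions are the following. All of them assume independent and identically distributed (i.i.d.) continuous service times with finite variance, and a smooth show-up function with values in $(0,1)$. The last three concern sessions of length $T\to\infty$ under the scaling and bounded density of Assumption 2.

- For any number of patients, a local minimizer can double-book only at times $0$ and $T$ (Theorem 2).
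- We solve the limit problem through the running maximum of a single function. This locates the blocks and yields a schedule within $O(T^{3/2})$ of the global optimum, on a cost scale of $T^2$ (Proposition 3 and Theorem 4).
- At local minimizers, every nondegenerate interior block collapses to an exponentially short interval, except for an arbitrarily small fraction of its patients. Away from the ends of the block, the gaps shrink geometrically, with limiting ratio equal to the no-show probability (Theorem 7).
- At global minimizers, under nondegeneracy conditions, blocks at the two ends of the session consist of exact ties, and a block before closing time is followed by a stretch with no appointments (Theorem 8).

## 2. Literature Review

Hassin and Mendel (2008) compute optimal schedules for exponential service and a constant show-up probability, and observe overbooking at the first and last arrival epochs. Zacharias and Pinedo (2014) study overbooking when appointments are restricted to slots. Theorem 2 concerns continuous appointment times and does not apply to slot models.

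For time-dependent attendance, LaGanga and Lawrence (2012) give a heuristic, Kong et al. (2020) a distributionally robust model, and Homem-de-Mello et al. (2022) a method for finding stationary points. Khalilpourazari and Hashemi Doulabi (2026) give an exact integer programming formulation on a time grid and solve instances with up to 14 patients. These works compute schedules, whereas we prove what the optimal ones look like.

### 2.1. Asymptotic Analysis

The closest work is that of Armony et al. (2019), who treat a constant show-up probability at the fluid and diffusion scales. We adopt their scaling, and Section 5 extends their fluid solution to time-dependent attendance. Lipscomb et al. (2024) prove a fluid limit, with a convergence rate, for unpunctual patients. They find block schedules when they solve their limit problem numerically. Huang et al. (2025) treat time-varying systems with soft capacity. A fluid limit cannot distinguish a tie from a gap of length $o(T)$, and we know of no earlier result that determines the individual gaps within a block.

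Several of our tools are classical. Writing waiting cost as an integral over busy time goes back to Brumelle (1971). Our limit problem resembles the time-indexed relaxations of Dyer and Wolsey (1990), and its solution uses the shadows of the rising sun lemma (Riesz 1932). The function $t+p(t)/p'(t)$ in Section 6 has the form of the virtual value of Myerson (1981).

## 3. The Model

### 3.1. Problem Description

A single physician sees $n$ booked patients in a session $[0,T]$. A patient booked at time $t$ attends with probability $p(t)$. Those who attend arrive punctually and are served in order of arrival, in overtime if necessary. The clinic pays for waiting time, for idle time within the session, and for overtime.

### 3.2. Problem Formulation

Table 1 lists the notation. We choose units so that the mean service time and the waiting cost rate both equal 1.

**Table 1.** Notation

| Notation | Description |
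|---|---|
| $R=\{r_1\le\dots\le r_n\}$ | Schedule, a multiset of times in $[0,T]$ |
| $R\setminus i$ | Schedule without patient $i$ |
| $x_i=r_{i+1}-r_i$ | Gap after patient $i$ |
| $A_i,\ U_i,\ W_i$ | Attendance indicator, service time, and waiting time |
| $V(t)$ | Workload at time $t$, including arrivals at $t$ |
| $B=\{t\ge0:V(t)>0\}$ | Busy set |
| $I(t),\ L$ | Idle time in $[0,t]$, and overtime |
| $c_I,\ c_o\ge0$ | Idle time and overtime cost rates |

The problem is to minimize
$$f(R)=\mathbb E\Big[\sum_i A_iW_i+c_I I(T)+c_oL\Big].\tag{1}$$

The first assumption below holds throughout. The second is in force from Section 5 onward.

**Assumption 1.** *All attendance indicators and service times are mutually independent. The service times are copies of a nonnegative variable $U$ with a continuous distribution, $\mathbb EU=1$, and $\mathbb EU^2<\infty$. The function $p:[0,T]\to(0,1)$ is continuously differentiable.*

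**Assumption 2.** *We let $n\to\infty$ with $T=n/\alpha$ for a fixed $\alpha>0$. The distribution of $U$ is fixed and has a bounded density. We have $p(t)=q(t/T)$ for a fixed $C^2$ function $q:[0,1]\to(0,1)$. Finally, $c_I=aT+O(1)$ and $c_o=bT+O(1)$ for fixed $a,b\ge0$.*

Fixed cost rates correspond to $a=b=0$. Positive $a$ and $b$ keep the three costs comparable. Below, $U$ always denotes a fresh copy, independent of the system, and $|\cdot|$ applied to a set of times denotes its length.

## 4. Marginal Costs and Double-Booking

We first compute the cost of one additional appointment. For $y\ge0$, let
$$Z_y(t)=\inf\{u\ge t: I(u)-I(t)>y\}.$$
This is nondecreasing in $y$ and $t$, and $t+V(t)\le Z_y(t)\le t+y+|B|$.

The busy set is the same under every work-conserving discipline. By giving a new job the lowest preemptive priority, we see that a job of length $y$ added at time $t$ fills the first $y$ units of idle time after $t$. This *filling rule* has two consequences. If $Z'$ refers to the system with one more job of length $y'$, added at any time, then
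$$Z_y(t)\le Z'_y(t)\le Z_{y+y'}(t).\tag{2}$$
If $Z^+$ refers to the system containing only the patients booked strictly after $t$, then $Z^+$ is independent of $V(t)$ and
$$Z_y(t)=Z^+_{V(t)+y}(t).\tag{3}$$

Define the increasing function
$$\kappa(u)=u-\tfrac12\mathbb EU^2-c_I\mathbb 1_{\{u<T\}}+c_o\mathbb 1_{\{u\ge T\}}.$$
For a schedule $R$ of any size, set
$$H_R(t)=\mathbb E\int_0^U\kappa(Z_y(t))\,dy,\qquad \pi_R(t)=\mathbb P(V(t)=0),\qquad \beta_R(t)=\mathbb E\kappa(Z_U^+(t))-\kappa(t).$$
If $R$ has at most $n$ patients, then $1\le\beta_R\le 1+n+c_I+c_o$.

**Lemma 1.** *The following statements hold for times in $[0,T]$.*

(i) $f(R)=c_IT+\mathbb E\int_B\kappa(u)\,du-\sum_ip(r_i)r_i$.

(ii) $f(R\cup\{t\})-f(R)=p(t)\,(H_R(t)-t)$.

(iii) $H_R(t_2)-H_R(t_1)=\int_{t_1}^{t_2}\pi_R(t)\beta_R(t)\,dt$.

(iv) *The function $\pi_R\beta_R$ is continuous on $(0,T)\setminus R$. At each point of $R\cap(0,T)$, it has one-sided limits and jumps strictly downward.*

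**Proof.** Integrating over the service intervals gives $\int_Bu\,du=\sum_iA_iU_i(r_i+W_i+U_i/2)$. The variable $U_i$ is independent of $(A_i,W_i)$. Also, $I(T)=T-|B\cap[0,T]|$ and $L=|B\cap(T,\infty)|$. Taking expectations proves (i). Statement (ii) follows from (i) and the filling rule.

For (iii), note that
$$\int_0^U\kappa(Z_y(t))\,dy=\int_{I(t)}^{I(t)+U}\kappa(Z_z(0))\,dz.$$
On each sample path, $I$ is piecewise linear with slope $\mathbb 1_{\{V(t)=0\}}$. The right side is thus Lipschitz in $t$. By (3), its derivative is almost everywhere (a.e.) equal to $\mathbb 1_{\{V(t)=0\}}(\kappa(Z_U^+(t))-\kappa(t))$. Integration and independence give (iii).

For (iv), consider an open interval between successive points of $R\cup\{0,T\}$. There $\pi_R(t)=\mathbb P(D\le t)$, where $D$ is the time at which the earlier patients finish, with $D=0$ if none attends. Because service times are continuous, $D$ has no positive atom. Moreover, $\kappa(Z_U^+(t))=\kappa(Z^+_{t+U}(0))$ is a monotone function of $t+U$, and this function is independent of $U$. It has countably many jumps, so dominated convergence shows that $\beta_R$ is continuous. Both formulas extend continuously to the endpoints that lie in $(0,T)$.

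If $k\ge1$ patients are booked at $t\in(0,T)$, these formulas and (2) give
$$\pi_R(t+)=(1-p(t))^k\,\pi_R(t-),\qquad 1\le\beta_R(t+)\le\beta_R(t-).$$
Finally, $\pi_R(t-)>0$, because all earlier patients may be absent. □

Write $H_i$, $\pi_i$, and $\beta_i$ for the values of $H_{R\setminus i}$, $\pi_{R\setminus i}$, and $\beta_{R\setminus i}$ at $r_i$.

**Theorem 2.** *Under Assumption 1, no local minimizer of $f$ books two patients at the same time in $(0,T)$. At a local minimizer, every patient with $0<r_i<T$ satisfies*
$$p'(r_i)\,(H_i-r_i)=p(r_i)\,(1-\pi_i\beta_i).\tag{4}$$

**Proof.** Let $0<r_i<T$. By Lemma 1(ii), the function $t\mapsto p(t)(H_{R\setminus i}(t)-t)$ has a local minimum at $r_i$. If another patient were booked at $r_i$, parts (iii) and (iv) would make its right derivative there strictly smaller than its left derivative. This is impossible at a local minimum. The function is therefore differentiable at $r_i$, and setting its derivative to zero gives (4). □

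## 5. Location of the Blocks

Describe a schedule by the measure $\nu_T=T^{-1}\sum_i\delta_{r_i/T}$ on $[0,1]$, which has mass $\alpha$. Every sequence of schedules has a subsequence along which $\nu_T$ converges weakly. A *block* is an atom of the limit.

### 5.1. The Limit Problem

A *plan* is a measure $\Pi$ on $\{(t,u):0\le t\le1,\ u\ge t\}$ whose $u$-marginal has a density $\chi\le1$ and which satisfies $\int q(t)^{-1}d\Pi=\alpha$. It records the work booked at time $t$ and performed at time $u$. Its *booking measure* $\nu$ is defined by requiring that $q\,d\nu$ be the $t$-marginal. Its cost is
$$J(\Pi)=a+\int(\bar\kappa(u)-t)\,d\Pi,\qquad \bar\kappa(u)=u-a\mathbb 1_{\{u<1\}}+b\mathbb 1_{\{u\ge1\}}.$$
For $\lambda\in\mathbb R$, define
$$\Phi(t)=t+\frac{\lambda}{q(t)},\qquad M(u)=\max_{0\le t\le \min(u,1)}\Phi(t),\qquad G(\lambda)=\int_0^\infty(M(u)-\bar\kappa(u))^+du.$$

**Proposition 3.** *An optimal plan exists, and its cost is $J^*=a+\max_\lambda\{\lambda\alpha-G(\lambda)\}$. For any maximizer $\lambda$, a plan is optimal if and only if*
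$$\Phi(t)=M(u)\quad\Pi\text{-a.e.},\tag{5}$$
$$\chi=1\ \text{ a.e. on }\{M>\bar\kappa\},\qquad \chi=0\ \text{ a.e. on }\{M<\bar\kappa\}.\tag{6}$$

**Proof.** For every plan and every $\lambda$,
$$J(\Pi)-[a+\lambda\alpha-G(\lambda)]=\int(M(u)-\Phi(t))\,d\Pi+\int_0^\infty\big[(M-\bar\kappa)^+-\chi\,(M-\bar\kappa)\big]du.$$
Both integrals are nonnegative, and they vanish exactly when (5) and (6) hold. It remains to find a plan for which they vanish.

The function $G$ is finite, convex, and nonnegative, and $G(\lambda)\ge(\lambda-b)^2/2$ for $\lambda\ge b$. Thus a maximizer $\lambda$ exists, and it satisfies $G'_-(\lambda)\le\alpha\le G'_+(\lambda)$.

For fixed $u$, the integrand of $G$ is the maximum of the zero function and a compact family of affine functions of $\lambda$, indexed by $t$ and with slopes $1/q(t)$. Its right and left derivatives are the largest and smallest active slopes. For each $u$, choose an active function of largest slope. If it is the zero function, put $\chi(u)=0$. Otherwise put $\chi(u)=1$ and assign $u$ to the corresponding $t$. This defines a measure $\Pi_+$, and the smallest slopes define $\Pi_-$.

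These choices are measurable. Indeed, maximizers of $\Phi$ satisfy $\lambda/q(t)=M(u)-t$, so the extreme slopes occur at the first and last maximizers, which are monotone in $u$. Both measures satisfy (5) and (6), and dominated convergence gives $\int q^{-1}d\Pi_\pm=G'_\pm(\lambda)$. A convex combination of them is the required plan. □

From now on, fix a maximizer $\lambda$. Define the *shadow* of $s\in[0,1]$ as the set of $u>s$ such that $\Phi(s)>\bar\kappa(u)$ and $s$ is the unique maximizer of $\Phi$ on $[0,\min(u,1)]$. It is empty or an interval starting at $s$. Let $\ell(s)$ be its length.

Call the instance *regular* if $M\ne\bar\kappa$ a.e. and the maximizer is unique for a.e. $u$ with $M(u)>\bar\kappa(u)$. Conditions (5) and (6) then determine the optimal plan, and its booking measure is
$$\nu(dt)=\frac{\mathbb 1_{\{\Phi(t)=M(t)>\bar\kappa(t)\}}}{q(t)}\,dt+\sum_{s}\frac{\ell(s)}{q(s)}\,\delta_s(dt).\tag{7}$$
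In words, patients are booked individually while $\Phi$ sets new records above $\bar\kappa$. Each shadow is filled by one block at its left end.

### 5.2. Convergence of Optimal Schedules

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Let $\nu$ be the booking measure of an optimal plan, and let $\hat R$ consist of the times $\hat r_i=T\min\{t:\nu[0,t]\ge i/T\}$. Then*
$$T^2J^*-O(T)\le\min f\le f(\hat R)\le T^2J^*+O(T^{3/2}).$$
*For any schedules of cost $T^2J^*+o(T^2)$, every weak limit point of $\nu_T$ is the booking measure of an optimal plan.*

**Proof.** Given a schedule, let $B_i$ be the service interval of patient $i$, which is empty for a no-show. Define $\Pi_T$ by
$$\int g\,d\Pi_T=\frac1T\,\mathbb E\sum_i\int_{B_i}g(r_i/T,u/T)\,du.$$
This is a plan with booking measure $\nu_T$ and density $\mathbb P(Tu\in B)$. Since $\kappa(Tu)=T\bar\kappa(u)+O(1)$, Lemma 1(i) gives $f=T^2J(\Pi_T)+O(T)$, uniformly over schedules. This proves the lower bound.

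For the upper bound, let $\Pi$ be the given optimal plan and use the schedule $\hat R$. Set
$$\Delta=\sup_{t\ge0}\Big|\frac1T\sum_{\hat r_i\ge Tt}A_iU_i-\int_{[t,1]}q\,d\nu\Big|.$$
The distribution functions of $\nu_T$ and $\nu$ differ by at most $1/T$. Integration by parts and Doob's inequality therefore give $\mathbb E\Delta^2=O(1/T)$. Integration by parts also gives $\int t\,d\Pi_T=\int t\,d\Pi+O(1/T)$.

Let $\omega(u)=|B\cap(Tu,\infty)|/T$ and $\bar\omega(u)=\int_u^\infty\chi$. Let $Tt$ be the start of the busy period containing $Tu$, with $t=u$ if $Tu\notin B$. Then
$$\omega(u)=\frac1T\sum_{\hat r_i\ge Tt}A_iU_i-(u-t)\le\int_{[t,1]}q\,d\nu-(u-t)+\Delta\le\bar\omega(u)+\Delta,$$
where the last step uses $\chi\le1$. Moreover, $|\omega(0)-\bar\omega(0)|\le\Delta$, and $\omega$ vanishes beyond $1+\omega(0)$. We have
$$\int\bar\kappa\,d\Pi=-a\bar\omega(0)+(a+b)\bar\omega(1)+\int_0^\infty\bar\omega(u)\,du,$$
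and the same identity holds for $\Pi_T$ with $\mathbb E\omega$ in place of $\bar\omega$. Hence $J(\Pi_T)\le J^*+O(T^{-1/2})$.

Finally, suppose that $J(\Pi_T)\to J^*$. Then $\int u\,d\Pi_T$ is bounded, so the plans are tight, and every limit point is a plan. Changing $\bar\kappa$ at the single point $1$ makes it lower semicontinuous without changing $J$. Every limit point is therefore optimal. □

**Proposition 5.** *Let $\nu$ be the booking measure of an optimal plan. Then $\Phi=M$ on the support of $\nu$. If $\nu\{s\}=m>0$ and $d=s+q(s)m$, then the following hold.*

(i) *We have $M=\Phi(s)$ on $[s,d]$. If $0<s<1$, then $\lambda q'(s)=q(s)^2$ and $\lambda\,(1/q)''(s)\le0$.*

(ii) *If $\Phi(t)<\Phi(s)$ for all $t<s$, as is the case for every atom in (7), then*
$$\int_{[t,s)}q\,d\nu\le s-t\qquad\text{for all }t\in[0,s).\tag{8}$$

**Proof.** By (5), $\Phi(t)=M(u)\ge M(t)$ holds $\Pi$-a.e., and continuity gives the claim about the support. The work booked at $s$ has mass $d-s$ and is performed at rate at most 1. For each $u<d$, some of it is thus performed after $u$. Now (5), together with the monotonicity and continuity of $M$, gives $M=\Phi(s)$ on $[s,d]$. An interior $s$ is therefore a local maximizer of $\Phi$, which proves (i). In (ii), condition (5) forces all work booked before $s$ to be performed before $s$, and (8) follows. □

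**Remark 1.** We have $G'_+(0)=\alpha_0:=\int_0^1dt/q(t)$, the booking level that just fills the session. Thus $\lambda>0$ if $\alpha>\alpha_0$, and $\lambda\le0$ if $\alpha<\alpha_0$. By Proposition 5, interior blocks lie where attendance is rising in the first case and where it is falling in the second. There are none when $q$ is constant.

## 6. Structure of the Blocks

Theorem 4 locates a block only to within $o(T)$ time units. We now determine its individual gaps. The constants $c,C>0$ may change from line to line. They may depend on the fixed data, the block, and $\varepsilon$, but not on $T$ or on patient indices.

### 6.1. Marginal Costs Behind a Long Queue

Let $R$ have at most $n$ patients. Call $t\in[0,T]$ *$\varepsilon$-deep* for $R$ if, for some $t_0\le t$,
$$\sum_{j:\,t_0\le r_j\le t}p(r_j)-(t-t_0)\ge\varepsilon T.$$
We say *deep* when this holds with some $\varepsilon>0$ that does not depend on $T$.

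**Lemma 6.** *If $t$ is $\varepsilon$-deep for $R$ and $T$ is large, then the following hold, with $Z$ computed under $R$.*

(i) $\pi_R(t)\le e^{-cT}$.

(ii) *For all $y\ge0$, we have $\mathbb E[\kappa(Z_y(t))-\kappa(Z_0(t))]\le C(1+y)\sqrt T$.*

(iii) *Let $R'$ be $R$, or $R$ with one more patient at any time, whose attendance may be random or certain. Then $H_{R'}(t)=\mathbb E\kappa(Z_0(t))+O(\sqrt T)$.*

**Proof.** Put $Y_j=A_jU_j$, and let $l\ge\varepsilon T$ be the number of patients booked by time $t$. Then
$$V(t)=\max\Big(0,\ \max_{j\le l}\{Y_j+\dots+Y_l-(t-r_j)\}\Big).\tag{9}$$
Since $Y_j\ge0$, we have $\mathbb Ee^{-\theta Y_j}\le\exp(-\theta\mathbb EY_j+\theta^2\mathbb EU^2/2)$ for $\theta\ge0$. Chernoff's bound gives
$$\mathbb P(V(t)\le\varepsilon T/2)\le\exp\big(-\varepsilon^2T^2/(8n\,\mathbb EU^2)\big),\tag{10}$$
which proves (i).

For (ii), let $k=\lfloor\varepsilon T/4\rfloor$ and $S=Y_{l-k+1}+\dots+Y_l$. The terms in (9) with $j>l-k$ are at most $S$. The maximum of the terms with $j\le l-k$ has the form $S+V'$, with $V'$ independent of $S$. Thus $V(t)=S+V'$ unless $V(t)\le S$. By (10) and Chebyshev's inequality, that exception has probability $O(1/T)$.

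Write $Q(X)=\sup_z\mathbb P(z\le X\le z+1/2)$. The Kolmogorov–Rogozin inequality (Rogozin 1961) states that independent variables satisfy
$$Q\Big(\sum_jX_j\Big)\le C_0\Big(\sum_j(1-Q(X_j))\Big)^{-1/2}$$
for an absolute constant $C_0$. Both $\mathbb P(Y_j=0)$ and $\mathbb P(Y_j>1/2)$ are bounded away from zero, so $Q(Y_j)\le1-c$. It follows that $Q(V(t))\le C/\sqrt T$.

The function $z\mapsto\kappa(Z_z^+(t))-z$ is nondecreasing and right-continuous. Its Stieltjes measure $\mu$ on $(0,\infty)$ is independent of $V(t)$ and has expected mass at most $n+c_I+c_o=O(T)$. By (3),
$$\mathbb E[\kappa(Z_y(t))-\kappa(Z_0(t))]=y+\mathbb E\,\mu\big((V(t),V(t)+y]\big)\le y+CT(1+y)\,Q(V(t)).$$
This proves (ii). Finally, let $U'$ be the service time of the extra patient. By (2) and (ii),
$$0\le H_{R'}(t)-\mathbb E\kappa(Z_0(t))\le C\sqrt T\,\mathbb E[U(1+U+U')],$$
which proves (iii). □

Now consider schedules with $\nu_T\to\nu$. Let $\nu\{s\}=m>0$ and $d=s+q(s)m$. Put $i_0=\lfloor T\nu[0,s)\rfloor$, and say that patient $i_0+k$ has *rank* $k$. For $\varepsilon\in(0,m/2)$, call a patient *$\varepsilon$-central* if the rank lies in $[\varepsilon T,(m-\varepsilon)T]$. Weak convergence implies that $r_i/T\to s$ uniformly over these patients.

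For small $\varepsilon$ and large $T$, every time in
$$\mathcal I_\varepsilon=\big[r_{i_0+\lceil\varepsilon T\rceil},\ \min(d-\varepsilon,1)\,T\big]$$
is deep, even after any two patients are deleted. To see this, let $t_0$ and $t_1$ be the times of ranks $\lceil\varepsilon T/4\rceil$ and $\lfloor(m-\varepsilon/4)T\rfloor$. For $t\le t_1$, the left side in the definition of depth is at least $3q(s)\varepsilon T/4-o(T)$. For $t>t_1$, it is at least
$$q(s)(m-\varepsilon/2)T-(q(s)m-\varepsilon)T-o(T)\ge\varepsilon T/2-o(T).$$

### 6.2. Interior Blocks

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold. Consider local minimizers with $\nu_T\to\nu$, and let $s\in(0,1)$ be an atom of mass $m$ with $(1/q)''(s)\ne0$. Fix $\varepsilon\in(0,m/2)$.*

(i) *For large $T$, all $\varepsilon$-central patients are booked, at distinct times, within an interval of length $e^{-cT}$.*

(ii) *Uniformly over $\varepsilon$-central patients $i$,*
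$$\frac{x_{i+1}}{x_i}\longrightarrow 1-q(s).$$

(iii) *If (8) also holds, then the $\varepsilon$-central patient $i$ of rank $k$ has $x_i=(1-q(s))^{k+o(T)}$, uniformly in $k$.*

**Proof.** We may assume that $\varepsilon$ is small. The times are distinct by Theorem 2.

We first prove (i). A central patient has $H_i-r_i=O(T)$, and Lemma 6(i) gives $\pi_i\beta_i\le e^{-cT}$. Hence (4) forces $q'(s)\ne0$. Near $sT$, define $\rho(t)=p(t)/p'(t)$ and $\varphi(t)=t+\rho(t)$. Whenever $t/T\to s$,
$$\frac{\rho(t)}T\to\frac{q(s)}{q'(s)},\qquad \varphi'(t)\to\gamma:=\frac{q(s)^3}{q'(s)^2}\Big(\frac1q\Big)''(s)\ne0.$$
Condition (4) becomes
$$H_i=\varphi(r_i)-\rho(r_i)\pi_i\beta_i.\tag{11}$$

Take central patients $i<j$, and let $R_0$ be the schedule without both. Let $K_{\xi\zeta}$ be the conditional expectation of $\int_B\kappa$ given $A_i=\xi$ and $A_j=\zeta$. Put $\Gamma=K_{11}-K_{10}-K_{01}+K_{00}$. The filling rule gives
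$$H_i=H_{R_0}(r_i)+p(r_j)\Gamma,\qquad H_j=H_{R_0}(r_j)+p(r_i)\Gamma.$$
The quantity $\Gamma$ is the change in $H_{R_0}(r_i)$ caused by a certain arrival at $r_j$. So $\Gamma=O(\sqrt T)$ by Lemma 6(iii). Lemmas 1(iii) and 6(i) give $|H_{R_0}(r_j)-H_{R_0}(r_i)|\le e^{-cT}(r_j-r_i)$. Since $|p'|\le C/T$, we obtain
$$|H_j-H_i|\le C(r_j-r_i)/\sqrt T.$$
Subtracting the two instances of (11) now yields
$$(\gamma+o(1))(r_j-r_i)=\rho(r_j)\pi_j\beta_j-\rho(r_i)\pi_i\beta_i.\tag{12}$$
The right side is exponentially small, which proves (i).

To prove (ii), we compare the factors in (12) for $j=i+1$. We begin with the idle probabilities. Let $D$ be the time at which patients $1,\dots,i-1$ finish. Then $\pi_i=\mathbb P(D\le r_i)$ and
$$\pi_{i+1}=(1-p(r_i))\,\mathbb P(D\le r_{i+1})+p(r_i)\,\mathbb P(\max(D,r_i)+U_i\le r_{i+1}).$$
The time $r_{i+1}$ is deep for patients $1,\dots,i-1$, even after one is deleted. The last probability is at most $\mathbb P(D\le r_{i+1})\,\mathbb P(U\le x_i)$, which is $O(x_ie^{-cT})$ by the density bound.

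On the event $r_i<D\le r_{i+1}$, let $h$ be the last of these patients to attend. Then $D=r_h+W_h+U_h$, and the finishing time $D^{(h)}$ without patient $h$ is at most $r_{i+1}$. For each fixed $h$, both $W_h$ and $D^{(h)}$ are determined by variables other than $U_h$. Conditioning on those variables gives
$$\mathbb P(r_i<D\le r_{i+1})\le\sum_{h<i}Cx_i\,\mathbb P(D^{(h)}\le r_{i+1})=O(x_ie^{-cT}).$$
Consequently,
$$\pi_{i+1}=(1-p(r_i))\,\pi_i+O(x_ie^{-cT}).\tag{13}$$

We turn to $\beta_i$ and $\beta_{i+1}$. Let $\tilde Z$ refer to the system of patients $i+2,\dots,n$, and put $t=r_{i+\lfloor\varepsilon T/2\rfloor}$. This time is deep for that system. Part (i), applied with $\varepsilon/2$, gives $t-r_i\le e^{-cT}$.

By (2), the times $Z_U^+(r_i)$ and $Z_U^+(r_{i+1})$ that define $\beta_i$ and $\beta_{i+1}$ are both at most $\tilde Z_{U+U_{i+1}}(t)$. They are both at least $\tilde Z_0(t)$ when $U\ge t-r_i$. The complementary event is independent of $\tilde Z$ and has exponentially small probability, so it changes the lower bound on the expectations by $o(1)$. Lemma 6(ii) therefore shows that both $\beta_i$ and $\beta_{i+1}$ equal
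$$\mathbb E\kappa(\tilde Z_0(t))-\kappa(t)+O(\sqrt T).$$
The leading difference is at least the expected workload of that system at $t$, and hence at least $cT$. Thus $\beta_{i+1}/\beta_i\to1$.

Substituting this limit and (13) into (12) gives
$$(\gamma+o(1))\,x_i=-(q(s)+o(1))\,\rho(r_i)\pi_i\beta_i.$$
Because $x_i>0$, the constant $\Lambda=-q(s)^2/(\gamma q'(s))$ is positive, and
$$x_i=(\Lambda+o(1))\,T\pi_i\beta_i.\tag{14}$$
In particular $x_i=O(T^2\pi_i)$, so (13) yields
$$\pi_{i+1}/\pi_i\to1-q(s).\tag{15}$$
All these estimates are uniform over central patients, for every fixed $\varepsilon$. Applying (14) at $i$ and $i+1$ proves (ii).

Finally, we prove (iii). Take $\varepsilon_1\in(0,\varepsilon)$, and let $i_1$ have rank $\lceil\varepsilon_1T\rceil$. Equations (14) and (15), applied with $\varepsilon_1$, give
$$\log x_i=\log\pi_{i_1}+(k-\varepsilon_1T)\log(1-q(s))+o(T).\tag{16}$$
The scaled empirical measure of the first $i_0$ patients converges to the restriction of $\nu$ to $[0,s)$. So if $j\le i_0$ and $r_j/T\to t$, the portmanteau theorem and (8) give $\limsup T^{-1}\sum_{h=j}^{i_0}p(r_h)\le s-t$. By compactness,
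$$\max_{j<i_1}\Big\{\sum_{h=j}^{i_1-1}p(r_h)-(r_{i_1}-r_j)\Big\}\le\varepsilon_1T+o(T).$$

Consider the event that the $\lceil3\varepsilon_1T/\min q\rceil$ patients just before $i_1$ are absent, or that all earlier patients are absent if there are fewer. Its probability is at least $e^{-C'\varepsilon_1T-O(1)}$, where $C'$ depends only on $q$. Given this event, each term in (9) that starts at one of the remaining earlier patients has mean at most $-\varepsilon_1T$ for large $T$. By Kolmogorov's maximal inequality, patient $i_1$ then finds the physician idle with probability tending to 1. Hence
$$-C'\varepsilon_1T-O(1)\le\log\pi_{i_1}\le0.$$
Substituting in (16) and letting $\varepsilon_1\downarrow0$ proves (iii). □

### 6.3. Boundary Blocks and Empty Stretches

**Theorem 8.** *Suppose that Assumptions 1 and 2 hold. Consider global minimizers with $\nu_T\to\nu$, an atom $s$ of mass $m$, and $d=s+q(s)m$. Assume one of the following:*

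- *(a) $0<s<1$;*
- *(b) $s=1$ and $\Phi'(1)>0$;*
- *(c) $s=0$, $\Phi'(0)<0$, and $d\ne1$.*

*Then the following conclusions hold.*

(i) *If $E$ is a compact subset of $\{t\in(s,d)\cap[0,1]:\Phi(t)<\Phi(s)\}$, then for large $T$ no patient has $r_i/T\in E$.*

(ii) *In cases (b) and (c), the number of patients booked at exactly time $sT$ is $mT+o(T)$.*

**Proof.** It suffices to prove the conclusions along a further subsequence of any given subsequence. Let $t^*$ be the time of the *middle patient*, who has rank $\lfloor mT/2\rfloor$. We may assume that $H_R(t^*)/T$ converges to some $\eta$ and that $\Pi_T$ converges to an optimal plan $\Pi$. Lemmas 1(iii) and 6 give
$$H_R(t)/T\to\eta,\qquad H_{R\setminus j}(t)/T\to\eta,\tag{17}$$
uniformly in $j$ and $t\in\mathcal I_\varepsilon$. If some $\varepsilon$-central patient lies in $(0,T)$ for infinitely many $T$, then (4) gives
$$q'(s)(\eta-s)=q(s).\tag{18}$$
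Global optimality also implies that, for all $j$ and $t$,
$$p(r_j)(H_j-r_j)\le p(t)(H_{R\setminus j}(t)-t).\tag{19}$$

We claim that $\eta=\Phi(s)$. In case (a), this follows from (18) and Proposition 5(i).

In case (b), we have $Z_0(T)=T+L$ and $\mathbb EL/T=\Pi_T\{u>1\}$. Lemma 6(iii) therefore gives $\eta=1+b+\Pi\{u>1\}$. By (6), the last term equals $(M(1)-1-b)^+$, and it is at least $q(1)m>0$. Thus $\eta=M(1)=\Phi(1)$.

In case (c), let $t_1=\inf(\operatorname{supp}\nu\setminus\{0\})$, with $\inf\emptyset=\infty$. We have $t_1>0$, because $\Phi'(0)<0$ and $\Phi=M$ on the support.

Suppose first that $t_1\le d$. Apply (19) to the middle patient with targets $tT$, and let $t\uparrow t_1$ after passing to the limit. This gives $q(0)\eta\le q(t_1)(\eta-t_1)$. Next choose patients $j$ with $r_j/T\to t_1$. Since $H_{R\setminus j}$ is nondecreasing, (17) gives $\liminf H_j/T\ge\eta$. Applying (19) to them with target $t^*$ yields the reverse inequality. Hence
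$$q(0)\eta=q(t_1)(\eta-t_1).$$
This linear equation has at most one solution, because $q(t_1)t_1\ne0$. Proposition 5 gives $\Phi(t_1)=\Phi(0)$, so $\Phi(0)$ is a solution, and $\eta=\Phi(0)$.

Suppose instead that $t_1>d$, and take $\delta>0$ with $d+\delta<t_1$. For each small $\varepsilon$, the work arriving by $\varepsilon T$ and the work arriving by $(d+\delta)T$ are both $dT+o(T)$ in probability. So, with probability tending to 1, the physician is busy throughout $[\varepsilon T,(d-\varepsilon)T]$ and works at most $(d+\varepsilon)T$ before time $(d+\delta)T$. It follows that $Z_0(tT)/T\to d$ in probability for fixed $0<t<\min(d,1)$. It also follows that $\chi=1$ a.e. on $(0,d)$ and $\chi=0$ a.e. on $(d,d+\delta)$.

Since $\bar\kappa$ is continuous at $d\ne1$, condition (6) gives $\bar\kappa(d)=M(d)=\Phi(0)$. The bound $Z_0(tT)\le T+|B|$ provides uniform integrability, so Lemma 6(iii) gives $\eta=\bar\kappa(d)$. This proves the claim.

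If (i) failed, there would be patients $j$ with $r_j/T\to t\in E$ along a subsequence. Then (17) and (19), with target $t^*$, would give $q(t)(\Phi(s)-t)\le\lambda$. This says that $\Phi(s)\le\Phi(t)$, a contradiction.

For (ii), equation (18) with $\eta=\Phi(s)$ says that $\Phi'(s)=0$, which cases (b) and (c) exclude. Hence, for every $\varepsilon$, all $\varepsilon$-central patients are eventually booked at exactly $sT$. Weak convergence supplies the matching upper bound on their number. □

**Remark 2.** Schedules whose gaps are all at least a fixed positive length have limit measures without atoms. If every optimal plan has a block, Theorem 4 shows that such schedules cost at least $cT^2$ more than the optimum for large $T$. The assumption of distinct times is thus correct in the interior of the session, but it cannot in general be enforced by a fixed minimum spacing without a loss of leading order.

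## 7. Examples

The following two instances are regular, so (7) describes the limit of every sequence of global minimizers.

**Linearly decreasing attendance.** Take $q(t)=0.8-0.4t$, $\alpha=4/3$, $a=5/3$, and $b=5/2$. These are the ratios of the instance with 8 patients, session length 6, and waiting cost 0.1 in table 4 of Homem-de-Mello et al. (2022).

Write $\lambda=-5z^2/2$ with $8/15<z<2/3$. Then $\Phi'=1-z^2/q^2$, so $\Phi$ has a single peak, at the point $s$ where $q(s)=z$. Its shadow has length $5/3-5z/2$ and ends before time 1. The measure (7) has mass $\alpha$ when
$$\frac52\log\frac{0.8}{z}+\frac5{3z}-\frac52=\frac43,$$
which gives $z\approx0.564$. In the limit, patients are booked individually until about $0.59T$. The remaining 34% form one block at that time, whose gaps have limiting ratio about $0.44$.

**Attendance that is lowest at midday.** Take fixed cost rates, so that $a=b=0$, and let $1/q(t)=5/4+5t(1-t)$. The show-up probability is 0.8 at the ends of the session and 0.4 in the middle. For $\lambda=2/5$, the function $\Phi$ peaks at $s=3/4$, with a shadow of length $7/8$. The corresponding booking level is $\alpha=455/128$. The block contains $7/13$ of the patients, and its limiting gap ratio is $19/35$.

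## 8. Conclusions

Under our assumptions, an optimal schedule never double-books in the interior of the session. In long sessions, time-dependent attendance can still produce groups whose appointment times are practically indistinguishable, even for a linear show-up function. The running maximum of $t+\lambda/q(t)$ locates these groups, and the no-show probability alone determines the limiting gap ratio within a nondegenerate interior group.

Apart from Theorem 2, these results are asymptotic, and we have not determined how long a session must be for them to be accurate. In particular, they do not explain why the group in the 12-patient cosine experiment of Homem-de-Mello et al. (2022) lies at a trough, because interior blocks in the limit lie on slopes. Bounds for short sessions, and extensions to heterogeneous or unpunctual patients, are left for future work.

## References

Armony M, Atar R, Honnappa H (2019) Asymptotically optimal appointment schedules. *Math. Oper. Res.* 44(4):1345–1380.

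Brumelle SL (1971) On the relation between customer and time averages in queues. *J. Appl. Probab.* 8(3):508–520.

Dyer ME, Wolsey LA (1990) Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Appl. Math.* 26(2–3):255–270.

Hassin R, Mendel S (2008) Scheduling arrivals to queues: A single-server model with no-shows. *Management Sci.* 54(3):565–572.

Homem-de-Mello T, Kong Q, Godoy-Barba R (2022) A simulation optimization approach for the appointment scheduling problem with decision-dependent uncertainties. *INFORMS J. Comput.* 34(5):2845–2865.

Huang J, Mandelbaum A, Momčilović P (2025) QED appointments. Preprint, SSRN 5699005.

Khalilpourazari S, Hashemi Doulabi H (2026) Stochastic appointment scheduling with patient-and-time-dependent probability distributions. Preprint, arXiv:2609.27016.

Kong Q, Li S, Liu N, Teo C-P, Yan Z (2020) Appointment scheduling under time-dependent patient no-show behavior. *Management Sci.* 66(8):3480–3500.

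LaGanga LR, Lawrence SR (2012) Appointment overbooking in health care clinics to improve patient service and clinic performance. *Production Oper. Management* 21(5):874–888.

Lipscomb N, Liu X, Kulkarni VG (2024) Asymptotically optimal appointment scheduling in the presence of patient unpunctuality. Preprint, arXiv:2412.18215.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Riesz F (1932) Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.* 7(1):10–13.

Rogozin BA (1961) An estimate for concentration functions. *Theory Probab. Appl.* 6(1):94–97.

Zacharias C, Pinedo M (2014) Appointment scheduling with no-shows and overbooking. *Production Oper. Management* 23(5):788–801.
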